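# Bayesian Prediction from Multinomial and Negative Multinomial Samples: The Cost of Fixing the Prior Is Positive but Bounded in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how small the maximum Kullback–Leibler risk of a Bayesian predictive mass can be when the prior may not depend on the sample sizes. The observations are $m$-dimensional multinomial or negative multinomial vectors with current and future sample sizes $r$ and $s$. The maximum risk is divided by $\log(1+s/r)$, and its upper limit is taken as $r\to\infty$ with $s=1$ or with $s/r$ tending to a positive constant. On this scale, non-Bayesian procedures achieve $m/2$. First, we show that every prior, proper or improper, exceeds $m/2$ by at least an explicit positive constant, so that no prior is asymptotically minimax. Second, the bound is attained when $m=1$. For $s=1$, it then equals Krichevsky's constant $0.50922\ldots$, which is therefore optimal among all priors and not only among beta priors. Finally, whereas the excess of every Dirichlet prior grows at least linearly in $m$, we construct a hierarchical shrinkage prior whose excess is bounded by an absolute constant.

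## 1 Introduction

Bayesian predictive densities have been central to decision-theoretic prediction since Aitchison (1975). In the normal location model, the uniform prior is minimax at all sample sizes (Liang and Barron (2004)), and shrinkage priors that improve on it inherit this property (George, Liang, and Xu (2006)). See Li and Komaki (2026) for the gamma case. For count variables, dominance results were obtained by Komaki (2004, 2006) in the Poisson case and by Hamura and Kubokawa (2020) and Hamura (2020) in the negative multinomial case. Extending Hamura and Kubokawa (2019), Hamura (2020) also expressed the risk of an arbitrary Bayesian predictive mass for future negative multinomial variables as an integral of estimation risks over intermediate sample sizes. Thus one prior has to serve for a whole continuum of estimation problems.

For count variables, it has not been clear whether one prior can serve well for all of them. Consider the prediction of one future trial from $r$ multinomial trials with $m+1$ cells. Krichevsky (1998) showed that the best symmetric Dirichlet prior has maximum risk asymptotic to $0.50922\,m/r$. Braess and Sauer (2004) showed that the minimax risk is asymptotic to $m/(2r)$, using a rule that is not derived from a prior. In the Poisson case, Li and Komaki (2022) proved that the Jeffreys prior is within a factor $1.04$ of a minimax lower bound. Komaki (2012) obtained a second-order minimax Dirichlet prior after removing a shrinking neighborhood of the boundary. For cumulative criteria, Xie and Barron (1997) used priors that depend on the sample size, and Watanabe and Roos (2015) showed that such dependence can be unavoidable for the worst-case regret. These results leave two questions. Is Krichevsky's gap a defect of the Dirichlet family, or of Bayesian prediction itself? And must it be paid once for each coordinate? In this paper, we answer both questions, for multinomial and for negative multinomial samples.

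In Section 2, we obtain a lower bound that holds for every prior. The idea is to average the logarithm of a Bayesian predictive mass over the logarithm of the sample size. Near a face of the simplex, this average is dominated by the predictive mass of a gamma prior in a Poisson model, however irregular the original prior is. It follows that no prior is asymptotically minimax. The bound is exact when $m=1$.

In Section 3, we construct a hierarchical shrinkage prior whose excess over $m/2$ is bounded uniformly in $m$. For multinomial samples, the upper bound holds at every sample size. Hence the unavoidable cost of fixing the prior is of order one, while the cost of using a Dirichlet prior, or the hierarchical prior of Hamura (2020), is at least of order $m$.

In Section 4, the scope of the results is discussed. Proofs are given in the Appendix.

## 2 Lower Bounds for Arbitrary Priors

Let $m\in\mathbb N$, let $D_m=\{p\in(0,1)^m\mid p_\cdot=\sum_{i=1}^m p_i<1\}$, and let $p_0=1-p_\cdot$. A dot always denotes the sum of the coordinates. An observation of size $t$ has mass function $c_t(z)\ell_t(z;p)$, $z\in\mathbb N_0^m$, where either

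$$
\text{(NM)}\qquad c_t(z)=\frac{\Gamma(t+z_\cdot)}{\Gamma(t)\prod_i z_i!},\qquad \ell_t(z;p)=p_0^{\,t}\prod_{i=1}^m p_i^{z_i},
$$

or, for $t\in\mathbb N$ and $z_\cdot\le t$,

$$
\text{(M)}\qquad c_t(z)=\frac{t!}{(t-z_\cdot)!\prod_i z_i!},\qquad \ell_t(z;p)=p_0^{\,t-z_\cdot}\prod_{i=1}^m p_i^{z_i}.
$$

All the results of this section hold in both models. Let $X$ and $Y$ be independent observations of sizes $r,s\in\mathbb N$. The risk of a predictive mass $\hat g$ is

$$
R_{r,s}(p,\hat g)=E\Big[\log\frac{c_s(Y)\ell_s(Y;p)}{\hat g(Y\mid X)}\Big].
$$

By a *prior* we mean any measure $\pi$ on the closure of $D_m$ such that $G_t(z)=\int\ell_t(z;p)\pi(dp)\in(0,\infty)$ for all $z$ and all sufficiently large $t$. Its Bayesian predictive mass is

$$
\hat g^{(\pi)}(y\mid x)=c_s(y)\,G_{r+s}(x+y)/G_r(x),\tag{2.1}
$$

and we write $R_{r,s}(p,\pi)$ for its risk. Define

$$
K_\rho(\pi)=\limsup\ \frac{\sup_{p\in D_m}R_{r,s}(p,\pi)}{\log(1+s/r)} .
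$$

Here the limit is taken as $r\to\infty$ and $1+s/r\to\rho$ if $\rho>1$, and as $r\to\infty$ with $s=1$ if $\rho=1$. By (2.1), $R_{r,s}(p,\pi)=\sum_{n=r}^{r+s-1}R_{n,1}(p,\pi)$, and therefore

$$
K_\rho(\pi)\le K_1(\pi).\tag{2.2}
$$

The following proposition is included as a benchmark. In model (M), it is due to Braess and Sauer (2004).

**Proposition 2.1.** *There are predictive masses $\hat g_{r,s}$ such that $\sup_pR_{r,s}(p,\hat g_{r,s})\le\{m/2+o(1)\}\log(1+s/r)$ as $r\to\infty$, uniformly in $s$.*

Let $L^{\rm KL}(d,\mu)=d-\mu-\mu\log(d/\mu)$. For $d\colon\mathbb N_0\to(0,\infty)$ and $Z\sim{\rm Po}(\mu)$, let $\mathcal R_d(\mu)=E[L^{\rm KL}(d(Z),\mu)]$. We write $\mathcal R_a$ when $d(x)=x+a$. Let

$$
\kappa_1=\inf_{a>0}\sup_{\mu>0}\mathcal R_a(\mu),\qquad
\kappa_\rho=\inf_{a>0}\sup_{\mu>0}\frac1{\log\rho}\int_1^\rho\mathcal R_a(\mu v)\frac{dv}v\quad(\rho>1).
$$

The number $\kappa_1=0.50922\ldots$ is the constant of Krichevsky (1998). Its numerical value is not used in the proofs.

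**Lemma 2.1.** *For every $\rho\ge1$, the infimum is attained at some $a_\rho>0$, and $1/2<\kappa_\rho\le\kappa_1$. Moreover, $\kappa_\rho\to\kappa_1$ as $\rho\downarrow1$.*

**Theorem 2.1.** *For all $m\in\mathbb N$ and $\rho\ge1$ and for every prior $\pi$,*

$$
K_\rho(\pi)\ge\frac{m-1}2+\kappa_\rho>\frac m2 .
$$

By Proposition 2.1, no prior is asymptotically minimax. No smoothness of $\pi$ is assumed. In particular, by de Finetti's theorem, the result covers every predictor obtained by conditioning in an infinitely exchangeable sequence of trials.

The next theorem shows that the bound cannot be improved when $m=1$.

**Theorem 2.2.** *Let $m=1$ and $\rho\ge1$, and put $a=a_\rho$. Let $\pi$ have density $p^{a-1}(1-p)^{-1}$ in model (NM) and $p^{a-1}(1-p)^{a-1}$ in model (M). Then $K_\rho(\pi)=\kappa_\rho$. Hence the minimum of $K_\rho$ over all priors is $\kappa_\rho$.*

For model (M) with $\rho=1$, the upper bound in Theorem 2.2 is Krichevsky's. Its optimality among all priors comes from Theorem 2.1.

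When $m\ge2$, the usual priors pay the excess $\kappa_\rho-1/2$ in each coordinate.

**Proposition 2.2.** *Suppose that a prior $\pi$ has density $h(p)\prod_{i=1}^mp_i^{a_i-1}$, where $a_1,\dots,a_m>0$ and $h(p)$ has a finite positive limit as $p\to0$. Then $K_\rho(\pi)\ge m\kappa_\rho$ for all $\rho\ge1$.*

This applies to all Dirichlet priors, including the Jeffreys prior. It also applies to the hierarchical prior in Section 3 of Hamura (2020) for a single vector. There $h(p)\propto p_0^{a_0-1}\{\beta+\gamma\log(1/p_0)\}^{-\alpha}$ with $\alpha,\beta,\gamma>0$.

## 3 A Hierarchical Prior with Bounded Excess

In this section, we construct a prior for a probability vector $q=(q_1,\dots,q_k)$, where $k\ge2$. It shrinks cell probabilities of a similar order of magnitude toward one another, and it does so at all orders of magnitude simultaneously.

Let $\alpha\ge3$, $0<b\le1/2$, and $w>0$. For $u\in[0,1)$ and $j\in\mathbb Z$, let $\sigma_j=e^{w(j+u)}$. Let ${\rm Ga}(\cdot\mid\alpha,\sigma)$ be the gamma density with shape $\alpha$ and *mean* $\sigma$. For $c=(c_1,\dots,c_k)\in\mathbb Z^k$, let $n_j=\#\{i\mid c_i=j\}$. Define

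$$
h_k(\lambda)=\int_0^1\sum_{c\in\mathbb Z^k}\Big(\prod_{j\in\mathbb Z}n_j!\Big)\prod_{i=1}^k\big\{\sigma_{c_i}^{\,b}\,{\rm Ga}(\lambda_i\mid\alpha,\sigma_{c_i})\big\}\,du,\qquad\lambda\in(0,\infty)^k.\tag{3.1}
$$

Since $\prod_jn_j!\le k!$, we have $h_k(\lambda)\le{\rm const}\times\prod_i\lambda_i^{b-1}$. Let $\Pi_k$ be the proper prior on the simplex with density proportional to $h_k(q)$.

If the $\omega_j$ are independent standard exponential variables, then $\prod_jn_j!=E[\prod_i\omega_{c_i}]$. Thus (3.1) is a product prior with a random common factor $\sum_j\omega_j\sigma_j^b\,{\rm Ga}(\cdot\mid\alpha,\sigma_j)$, which the posterior distribution learns from the data.

Let $\Delta_n(q)$ be the Kullback–Leibler risk of the Bayesian predictive mass under $\Pi_k$ for one future trial, given $n$ multinomial trials.

**Theorem 3.1.** *There are absolute constants $\alpha,b,w$, and $C_0$ such that*

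$$
(n+1)\Delta_n(q)\le\frac k2+C_0
$$

*for all $k\ge2$, all $n\in\mathbb N_0$, and all $q$ in the open simplex.*

In model (M), we use $\Pi_{m+1}$. Then $R_{r,s}\le\{(m+1)/2+C_0\}\log(1+s/r)$ for all $r$, $s$, and $p$. In model (NM) with $m\ge2$, we give $p_\cdot$ the density $p_\cdot^{-1/2}(1-p_\cdot)^{-1}$ and, independently, give $p/p_\cdot$ the prior $\Pi_m$. Together with Section 2, these priors yield the following conclusion.

**Corollary 3.1.** *There is an absolute constant $C_1$ such that, in both models and for all $m\in\mathbb N$ and $\rho\ge1$,*

$$
0<\kappa_\rho-\frac12\le\inf_\pi K_\rho(\pi)-\frac m2\le C_1 .
$$

*The lower bound $\kappa_\rho-1/2$ is attained when $m=1$. For each model and each $m$, one prior satisfies the upper bound for all $\rho$.*

The proof of Theorem 3.1 compares the Bayes rule with a slight modification of the Braess–Sauer rule. The difference of the risks is bounded by a birth-and-death operator applied to the random marginal mass function. This operator is then controlled by posterior versions of the gradient inequality for maximum likelihood estimation of mixtures (Lindsay (1983)). At small counts, the Bayes rule behaves like the empirical Bayes rule of Robbins (1956).

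## 4 Discussion

We have shown that a fixed prior cannot be asymptotically minimax for multinomial or negative multinomial prediction, in contrast to the normal and gamma cases. Allowing the prior to depend on the sample sizes, as is often done for shrinkage priors, is therefore necessary for asymptotic minimaxity. On the other hand, the cost of fixing the prior need not accumulate over the coordinates.

Several points are not settled. The exact value of $\inf_\pi K_\rho(\pi)$ has been found only for $m=1$. The constants in Theorem 3.1 are not computed, and those produced by the proof would be too large to guide practice. The lower bounds concern upper limits and do not exclude good behavior along sparse sequences of sample sizes. Finally, we have treated one vector of counts. For many populations with unbalanced sample sizes, as in Hamura (2020), it remains to be seen whether the excess can also be bounded in the number of populations.

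## 5 Appendix

### 5.1 Lemmas

Let $\psi$ be the digamma function. Let

$$
d_*(0)=0.4999,\qquad d_*(1)=2,\qquad d_*(x)=x+3/4\quad(x\ge2).
$$

This is the rule of Braess and Sauer (2004), except that their value at $0$ is $1/2$.

**Lemma 5.1.** *Let $a>0$, and let $d$ be positive with $d(x)=x+a$ for $x\ge2$.*

*(i) We have $\mathcal R_d(0+)=d(0)$ and $\mathcal R_d(\mu)=1/2+\{(1-a)^2/2-1/12\}/\mu+O(\mu^{-2})$ as $\mu\to\infty$.*

*(ii) There is $c_*>0$ such that $\mathcal R_{d_*}(\mu)\le1/2-c_*/(1+\mu)$ for all $\mu>0$.*

*(iii) Let $\rho>1$ and $g_a(y\mid x)=\frac{\Gamma(x+y+a)}{\Gamma(x+a)\,y!}(1-1/\rho)^y\rho^{-x-a}$. If $X\sim{\rm Po}(\mu)$ and $Y\sim{\rm Po}((\rho-1)\mu)$ are independent, then*

$$
E\Big[\log\frac{{\rm Po}(Y\mid(\rho-1)\mu)}{g_a(Y\mid X)}\Big]=\int_1^\rho\mathcal R_a(\mu v)\frac{dv}v .
$$

**Proof.** Let $E_1(\mu)=\int_\mu^\infty e^{-v}v^{-1}dv$, which is at least $e^{-\mu}/(1+\mu)$. We use $E[\psi(Z+1)]=\log\mu+E_1(\mu)$ and the identity $\mu E[\varphi(Z)]=E[Z\varphi(Z-1)]$ of Hudson (1978). They give

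$$
\mathcal R_d(\mu)=E[U(Z)]-\mu E_1(\mu),\qquad U(0)=d(0),\quad U(x)=d(x)-x+x\{\psi(x)-\log d(x-1)\}.
$$

Part (i) follows from $\psi(x)=\log x-1/(2x)-1/(12x^2)+O(x^{-4})$.

For part (ii), direct evaluation gives $U(1)-1/2<0.6162<272/441$ and $\{U(2)-1/2\}/2<-0.1453<-64/441$. Since $(272-64\mu)/441\le1/(1+\mu)$, the contribution of $x=1,2$ to $E[U(Z)-1/2]$ is at most $\mu E_1(\mu)$. For $x\ge3$, we have

$$
\psi(x)\le\log x-\frac1{2x}-\frac3{40x^2},\qquad\log\Big(x-\frac14\Big)\ge\log x-\frac1{4x}-\frac1{24x^2},
$$

so that $U(x)\le1/2-1/(30x)$. Thus $1/2-\mathcal R_{d_*}(\mu)\ge10^{-4}e^{-\mu}+E[Z^{-1}1(Z\ge3)]/30$, which proves (ii).

Part (iii) is a case of the integral representation in Komaki (2006). The left side equals $D(\rho)-D(1)$, where $D(v)=\mu v\log(\mu v)-\mu v+a\log v-E[\log\Gamma(Z_v+a)]$ and $Z_v\sim{\rm Po}(\mu v)$. Differentiation gives $vD'(v)=\mathcal R_a(\mu v)$. $\square$

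For $d$ as in Lemma 5.1 and for $Z$ distributed as in model (NM) with $m=1$ and real size $t$, let

$$
\theta_{t,j}(z)=\prod_{x=z}^{z+j-1}\frac{d(x)}{t+x+a},\qquad
\mathcal R^{(t)}_d(p)=\sum_{j=1}^\infty\frac1jE[L^{\rm KL}(\theta_{t,j}(Z),p^j)].
$$

**Lemma 5.2.** *As $t\to\infty$, $\sup_{0<p<1}|t\,\mathcal R_d^{(t)}(p)-\mathcal R_d(tp)|\to0$.*

**Proof.** Let $\bar p=1-p$ and $\lambda=p/\bar p$. Let $I$ be independent of $Z$ with $P(I=i)=\lambda^{-1}\sum_{j>i}p^j/j$, and put $V=Z+I$. Then $E[I]=\lambda/2$ and $E[I^6]=O(p/\bar p^{\,6})$. Since $E[\psi(t+Z)]=\psi(t)-\log\bar p$,

$$
t\,\mathcal R_d^{(t)}(p)=tE[S(Z)-\psi(t+Z)+\psi(t)]+t\lambda\,E\Big[\log\frac{p(t+V+a)}{d(V)}\Big],\tag{5.1}
$$

where $S(z)=\sum_j\theta_{t,j}(z)/j$. For $z\ge2$, the $\theta_{t,j}(z)$ are beta moments and $S(z)=\psi(t+z+a)-\psi(t)$. For $z\le1$, $tS(z)\to d(z)$. It suffices to consider sequences along which $tp\to\mu\in[0,\infty]$.

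If $\mu<\infty$, then $Z$ and $V$ converge in law to $Z_0\sim{\rm Po}(\mu)$, with bounded second moments. The two terms in (5.1) tend to $E[d(Z_0)]-\mu$ and $\mu E[\log\{\mu/d(Z_0)\}]$, as required.

Suppose that $\mu=\infty$, and let $\tau=-\log\bar p\ge p$. Both $P(Z\le1)$ and $t\lambda P(V\le1)\le2t\tau(1+tp)e^{-t\tau}$ tend to zero, so we may assume that $d(x)=x+a$ for all $x$. Since $E[1/(t+Z-1)]=\bar p/(t-1)$, the first term in (5.1) is $a\bar p+o(1)$. Write $V+a=t\lambda(1+\zeta)$. The logarithm in the second term is

$$
\log\frac{1+p\zeta}{1+\zeta}=-\bar p\zeta+\frac{1-p^2}2\zeta^2+O\Big(\bar p\,|\zeta|^3\Big\{1+\frac1{1+\zeta}\Big\}\Big),
$$

uniformly in $p$ and $\zeta>-1$. The $j$th cumulant of $Z$ is $O(tp/\bar p^{\,j})$. Hence $E[\zeta]=(a+\lambda/2)/(t\lambda)$, $tpE[\zeta^2]\to1$, and $E[\zeta^6]=O((tp)^{-3})$. Also, $E[(1+\zeta)^{-2}]=O(1)$, because $E[1/\{(Z+1)(Z+2)\}]\le1/\{(t-1)(t-2)\lambda^2\}$. Since $t\lambda\bar p=tp$, the second term in (5.1) is $-a\bar p-p/2+(1+p)/2+o(1)$. The sum tends to $1/2$, which completes the proof by Lemma 5.1(i). $\square$

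### 5.2 Proofs of the results in Section 2

**Proof of Proposition 2.1.** In model (M), apply the Braess–Sauer rule successively to the future trials.

In model (NM) with $m=1$, the process of counts indexed by $t$ is compound Poisson, with jumps of size $j$ at rate $p^j/j$. Consider the Markov process on $[r,r+s]$ that starts from $X$ and jumps from $z$ to $z+j$ at rate $\theta_{t,j}(z)/j$, with $d=d_*$. It does not explode, because on $\{z\ge2\}$ it is a mixture of compound Poisson processes. Let $\hat g$ be the law of its increment. The expected divergence between the two path laws is $\int_r^{r+s}\mathcal R^{(t)}_{d_*}(p)dt$, and this bounds the risk of $\hat g$. By Lemmas 5.1(ii) and 5.2 and by $1/t\le\psi'(t)$, it is at most $\{1/2+o(1)\}\{\psi(r+s)-\psi(r)\}$.

For general $m$, condition on the first $i-1$ coordinates. Then $X_i$ and $Y_i$ are negative binomial with a common parameter and with sizes $r_i=r+\sum_{h<i}X_h$ and $s_i=s+\sum_{h<i}Y_h$. Apply the preceding rule to each coordinate, and note that $E[\psi(r_i+s_i)-\psi(r_i)]=\psi(r+s)-\psi(r)\sim\log(1+s/r)$. $\square$

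**Proof of Lemma 2.1.** Clearly $\kappa_\rho\le\kappa_1<\infty$. We have $\mathcal R_a(0+)=a$, and $\mathcal R_a(\mu)\to\infty$ as $a\to0$, locally uniformly in $\mu>0$. Thus, for bounded $\rho$, we may restrict $a$ to a compact subset of $(0,\infty)$. The supremum is lower semicontinuous in $(a,\rho)$, including at $\rho=1$. This proves attainment and convergence. If $a>1/2$, the supremum exceeds $1/2$, as is seen by letting $\mu\to0$. If $a\le1/2$, it exceeds $1/2$ by Lemma 5.1(i), since $(1-a)^2/2>1/12$. $\square$

**Proof of Theorem 2.1.** By (2.2) and Lemma 2.1, we may assume that $\rho>1$. We may also assume that $\bar K=K_\rho(\pi)-(m-1)/2$ is finite.

*Step 1: Reduction to one coordinate.* Write $z=(z_1,z')$. The first coordinate of an observation of size $t$ follows the model with $m=1$ and a parameter $\xi$. Given $z_1$, the remaining coordinates follow the model of dimension $m-1$ with size $t\pm z_1$ and a parameter $\eta$. Here and below, the upper sign is for (NM) and the lower sign is for (M). The pair $(\xi,\eta)$ ranges over $(0,1)\times D_{m-1}$.

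Let $\Pi'$ be the uniform distribution on a closed cube in $D_{m-1}$, and let $G'_n$ be the analogue of $G_n$ for $\Pi'$. Let $\iota(n)$ be the mutual information between $\eta\sim\Pi'$ and an observation of size $n$. It is nondecreasing in $n$. For a regular exponential family and such a prior, Clarke and Barron (1994) give

$$
\iota(n)=\frac{m-1}2\log n+{\rm const}+o(1).\tag{5.2}
$$

For $z\in\mathbb N_0$, let $Z'$ have the $\Pi'$-mixture distribution of size $t\pm z$, and put

$$
H_t(z)=E\Big[\log\frac{G_t(z,Z')}{G'_{t\pm z}(Z')}\Big],\qquad
\tilde g_{r,s}(y\mid x)=c_s(y)\exp\{H_{r+s}(x+y)-H_r(x)\},
$$

where $c_s(y)$ is the one-dimensional coefficient. If $m=1$, take $H_t=\log G_t$ and $\iota=0$. The expectations are finite, because $\pi(D_m)>0$ implies that $|\log G_t|$ grows at most linearly.

Let $\eta\sim\Pi'$, condition on $(X_1,Y_1)=(x,y)$, and let $g'$ be the resulting conditional mass of $Y'$ given $X'$. By (2.1),

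$$
\log\tilde g_{r,s}(y\mid x)=E\Big[\log\frac{\hat g^{(\pi)}(y,Y'\mid x,X')}{g'(Y'\mid X')}\Big].
$$

Jensen's inequality gives $\tilde g_{r,s}(y\mid x)\le E[\sum_{y'}\hat g^{(\pi)}(y,y'\mid x,X')]$. The law of $X'$ does not depend on $y$, and so

$$
\sum_y\tilde g_{r,s}(y\mid x)\le1.\tag{5.3}
$$

The same formula shows that, with $P_s$ the mass function of $Y_1$,

$$
\int R_{r,s}((\xi,\eta),\pi)\,\Pi'(d\eta)=E\Big[\log\frac{P_s(Y_1)}{\tilde g_{r,s}(Y_1\mid X_1)}\Big]+E[\iota(r+s\pm(X_1+Y_1))-\iota(r\pm X_1)].
$$

Take $\xi=\mu/r$ with $\mu>0$ fixed, and let $1+s/r\to\rho$. Then $X_1$ and $Y_1$ converge in law to ${\rm Po}(\mu)$ and ${\rm Po}((\rho-1)\mu)$. By (5.2) and Fatou's lemma,

$$
\limsup E\Big[\log\frac{P_s(Y_1)}{\tilde g_{r,s}(Y_1\mid X_1)}\Big]\le\bar K\log\rho.\tag{5.4}
$$

We record a truncated form of the left side. Let $P_r$ be the mass function of $X_1$, and let $\epsilon=P(Y_1>M')$. By (5.3) and the log-sum inequality, the expectation in (5.4) is at least

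$$
\sum_{x\le M}P_r(x)\Big\{\sum_{y\le M'}P_s(y)\log\frac{P_s(y)}{\tilde g_{r,s}(y\mid x)}+\epsilon\log\epsilon\Big\}\tag{5.5}
$$

for all $M$ and $M'$. It follows from (5.3)–(5.5) that $\log\tilde g_{r,s}(y\mid x)$ remains bounded for each fixed $(x,y)$.

*Step 2: Averaging over sample sizes.* Let $t(v)=\lfloor e^v\rfloor$. For $h>0$, take $r=t(v)$ and $r+s=t(v+h)$. Put

$$
A_v(z)=H_{t(v)}(z)-H_{t(v)}(0)+z\log t(v),\qquad B_v(h)=H_{t(v)}(0)-H_{t(v+h)}(0).
$$

By (5.3), $B_v(h)\ge0$. Since $c_s(y)\sim s^y/y!$, we have, as $v\to\infty$,

$$
\log\tilde g_{r,s}(y\mid x)=\log\frac{(e^h-1)^y}{y!\,e^{h(x+y)}}-B_v(h)+A_{v+h}(x+y)-A_v(x)+o(1).\tag{5.6}
$$

Taking $h=\log\rho$ and $x=0$ shows that $B_v(\log\rho)$ and each $A_v(z)$ are bounded for large $v$. By monotonicity, $B_v(h)$ is then bounded in $v$ for every $h$.

Let $\mathcal M$ be a Banach limit as $v\to\infty$, for example an ultrafilter limit of Cesàro means. It is positive, linear, and translation invariant, and it extends the ordinary limit. Put $\bar A(z)=\mathcal M A_v(z)$. The function $h\mapsto\mathcal MB_v(h)$ is additive and nonnegative, so it equals $ah$ for some $a\ge0$. By (5.6),

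$$
\bar g_h(y\mid x):=\exp\{\mathcal M\log\tilde g_{r,s}(y\mid x)\}=\frac{(1-e^{-h})^y}{y!}\,e^{-h(x+a)}\,e^{\bar A(x+y)-\bar A(x)}.
$$

Jensen's inequality and (5.3) give $\bar g_h(0\mid x)+\bar g_h(1\mid x)\le1$ for *every* $h>0$. Letting $h\downarrow0$, we obtain

$$
e^{\bar A(x+1)-\bar A(x)}\le x+a\qquad(x\in\mathbb N_0).
$$

Hence $a>0$ and $\bar g_{\log\rho}(y\mid x)\le g_a(y\mid x)$ for all $x$ and $y$. The number $a$ does not depend on $\mu$.

Finally, apply $\mathcal M$ to (5.5) with $h=\log\rho$. Let $M'\to\infty$ and then $M\to\infty$. By (5.4) and Lemma 5.1(iii),

$$
\int_1^\rho\mathcal R_a(\mu v)\frac{dv}v\le\bar K\log\rho\qquad\text{for all }\mu>0.
$$

Therefore $\bar K\ge\kappa_\rho$. $\square$

**Proof of Theorem 2.2.** Only the upper bound remains to be shown. In model (NM), the posterior mean of $p^j$ at size $t$ is $\theta_{t,j}(Z)$ with $d(x)=x+a$. The identity of Hamura and Kubokawa (2019) and Hamura (2020, Theorem 5.1) states that

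$$
R_{r,s}(p,\pi)=\int_r^{r+s}\mathcal R_a^{(t)}(p)\,dt.\tag{5.7}
$$

The result follows from Lemma 5.2.

In model (M), assume by symmetry that $p\le1/2$. We have

$$
nR_{n,1}(p,\pi)=\sum_{i=0}^1np_i\,E\Big[\log\frac{p_i(n+2a)}{Z_i+a}\Big],
$$

where $Z_i$ is binomial with parameters $n$ and $p_i$. If $np_i\to\mu<\infty$, the $i$th term tends to $\mathcal R_a(\mu)-a$. If $np_i\to\infty$, Taylor expansion as in Lemma 5.2 shows that it is $2ap_i-a+(1-p_i)/2+o(1)$. Hence $nR_{n,1}(p,\pi)=\mathcal R_a(np)+o(1)$ uniformly in $p\le1/2$. Now sum over $n$, noting that $v\mapsto\mathcal R_a(e^v)$ is bounded and uniformly continuous. $\square$

**Proof of Proposition 2.2.** Let $\rho>1$. For fixed $z$, the contribution to $G_t(z)$ from outside any neighborhood of $p=0$ is exponentially small in $t$. Therefore $t^{z_\cdot+a_\cdot}G_t(z)\to h(0)\prod_i\Gamma(z_i+a_i)$, and $\hat g^{(\pi)}(y\mid x)\to\prod_ig_{a_i}(y_i\mid x_i)$. Write the divergence as a sum over $y$ of the nonnegative terms $L^{\rm KL}(\hat g^{(\pi)}(y\mid x),c_s(y)\ell_s(y;p))$. At $p=(\mu_1,\dots,\mu_m)/r$, Fatou's lemma and Lemma 5.1(iii) give

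$$
\liminf R_{r,s}(p,\pi)\ge\sum_{i=1}^m\int_1^\rho\mathcal R_{a_i}(\mu_iv)\frac{dv}v .
$$

Maximize over the $\mu_i$. The case $\rho=1$ follows from (2.2) and Lemma 2.1. $\square$

### 5.3 Proofs of the results in Section 3

**Proof of Theorem 3.1.** We say that a statement holds *eventually* if, for every sufficiently large $\alpha$, it holds for all sufficiently small $b$ and $w$. We always assume that $e^{\alpha w}\le2$. The letter $c_0$ denotes absolute constants. The letter $C$ denotes constants that may depend on $\alpha,b,w$ and on auxiliary parameters, but never on $k$, $n$, or $q$. Both may change from line to line.

Let $Z$ be multinomial with $n+1$ trials and probabilities $q$, and put

$$
\mu_i=(n+1)q_i,\qquad W=\sum_{i=1}^k\frac1{1+\mu_i},\qquad N_x=\#\{i\mid Z_i=x\}.
$$

We have $\sum_iE[1/(1+Z_i)]\le2W$, and the same bound holds if $Z_i$ is replaced by a ${\rm Po}(\mu_i)$ variable.

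*Step 1: An upper bound for the risk.* Let

$$
f_\sigma(x)=\frac{\Gamma(\alpha+x)}{\Gamma(\alpha)\,x!}(1-\vartheta)^\alpha\vartheta^x,\qquad\vartheta=\frac\sigma{\alpha+\sigma},\qquad F(x)=\sum_j\omega_j\sigma_j^bf_{\sigma_j}(x).
$$

Here $f_\sigma$ is the Poisson mixture of ${\rm Ga}(\cdot\mid\alpha,\sigma)$. Let $P$ be the law of the independent standard exponential variables $\omega_j$. Given $Z$, let $(u,\omega,c)$ have law proportional to

$$
du\,P(d\omega)\prod_{i=1}^k\omega_{c_i}\sigma_{c_i}^bf_{\sigma_{c_i}}(Z_i).
$$

We write $\mathbb E$ for the overall expectation and $E_*$ for the expectation given $(Z,u)$. Given $(Z,u,\omega)$, the probability that $c_i=j$ is $\omega_j\sigma_j^bf_{\sigma_j}(Z_i)/F(Z_i)$. Also, $E_*[\omega_j]=1+E_*[n_j]$.

Let $G(z)=\int h_k(\lambda)\prod_ie^{-\lambda_i}\lambda_i^{z_i}d\lambda$ and $\delta_i(z)=G(z+e_i)/G(z)$, where $e_i$ is the $i$th unit vector. Because of the integration over $u$, the function $h_k$ is homogeneous of degree $k(b-1)$. Hence the predictive probability of cell $i$ is $\delta_i(z)/(z_\cdot+kb)$, and $\sum_i\{\delta_i(z)-z_i\}=kb$. The multinomial form of Hudson's identity gives

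$$
\begin{aligned}
(n+1)\Delta_n(q)&=\sum_i\mu_i\log\mu_i+(n+1)\log\frac{n+kb}{n+1}-E\Big[\sum_iZ_i\log\delta_i(Z-e_i)\Big]\\
&\le\sum_i\big\{\mu_i\log\mu_i+E[\delta_i(Z)-Z_i-Z_i\log\delta_i(Z-e_i)]\big\}.
\end{aligned}
$$

The quantity $G(z)/\prod_iz_i!$ is the integral of $\prod_iF(z_i)$ with respect to $du\,P(d\omega)$. Therefore

$$
\delta_i(Z)=\mathbb E\Big[\frac{(Z_i+1)F(Z_i+1)}{F(Z_i)}\,\Big|\,Z\Big],\qquad
\frac{Z_i}{\delta_i(Z-e_i)}=\mathbb E\Big[\frac{F(Z_i-1)}{F(Z_i)}\,\Big|\,Z\Big]\quad(Z_i\ge1).
$$

Define

$$
\mathcal A_df(x)=(x+1)f(x+1)+d(x-1)f(x-1)-\{d(x)+x\}f(x),\qquad f(-1)=0.
$$

We apply $-\log\delta\le-\log d+d/\delta-1$ with $d=d_*(Z_i-1)$. A similar linearization, around the Jeffreys rule, underlies the superharmonic condition of Li and Komaki (2022). We obtain

$$
(n+1)\Delta_n(q)\le\sum_i\{\mu_i\log\mu_i+E[\Phi(Z_i)]\}+\mathcal J,\qquad
\mathcal J=\mathbb E\Big[\sum_i\frac{\mathcal A_{d_*}F(Z_i)}{F(Z_i)}\Big],
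$$

where $\Phi(x)=d_*(x)-x-x\log d_*(x-1)$ and $\Phi(0)=d_*(0)$.

If $Z_i$ were ${\rm Po}(\mu_i)$, the $i$th term of the sum would be $\mathcal R_{d_*}(\mu_i)$. Replace the $n+1$ Bernoulli summands of $Z_i$ by Poisson variables, one at a time. The second differences of $\Phi$ are at most $c_0/(1+x)$ in absolute value. The sum $T$ of the other $n$ summands satisfies $E[1/(1+T)]\le\min\{1,1/(nq_i)\}$. Thus each replacement changes the expectation by at most $c_0q_i^2\min\{1,1/(nq_i)\}$, and the total change is at most $c_0q_i$. By Lemma 5.1(ii),

$$
(n+1)\Delta_n(q)\le k/2-c_*W+c_0+\mathcal J.\tag{5.8}
$$

It remains to prove that $\mathcal J\le c_*W+C$ eventually.

*Step 2: Posterior inequalities.* The function $\prod_iF(Z_i)$ is a polynomial in $\omega_j$ with nonnegative coefficients. Integrating by parts in $\omega_j$, with all the other variables except $c$ held fixed, gives

$$
E_*\Big[\sum_i\frac{\sigma_j^bf_{\sigma_j}(Z_i)}{F(Z_i)}\,\Big|\,(\omega_{j'})_{j'\ne j}\Big]\le1.\tag{5.9}
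$$

For $v\ge0$ and $y=(x+\alpha)(1-\vartheta)$, the inequality $\log t\ge1-1/t$ gives

$$
\frac{f_{\sigma e^v}(x)}{f_\sigma(x)}=e^{-\alpha v}\Big(\frac{e^v(\alpha+\sigma)}{\alpha+\sigma e^v}\Big)^{x+\alpha}\ge\exp\{(1-e^{-v})y-\alpha v\}.\tag{5.10}
$$

In particular, $f_\sigma\le e^{\alpha w}f_{\sigma_j}$ if $\sigma_j$ is the smallest grid point with $\sigma_j\ge\sigma$. Put $\phi(x)=N_x/F(x)$. Then, for every $\sigma>0$ and every $j$,

$$
\sum_xE_*[\phi(x)]f_\sigma(x)\le e^{\alpha w}\sigma^{-b},\tag{5.11}
$$

$$
E_*\Big[\sum_{i:\,c_i=j}\frac{f_\sigma(Z_i)}{f_{\sigma_j}(Z_i)}\Big]\le e^{\alpha w}\Big(\frac{\sigma_j}\sigma\Big)^b(1+E_*[n_j]).\tag{5.12}
$$

To see (5.12), round $\sigma$ up to a grid point $\sigma_{j'}$. The case $j'=j$ is immediate. Otherwise, multiply (5.9) for $j'$ by $\omega_j$ and take expectations.

Let $T_\sigma(x)=f_{2(1+\sigma)}(x)/f_\sigma(x)$. Direct calculation shows that $\log T_\sigma(x)\ge\{x/2-2(1+\sigma)\}/(1+\sigma/\alpha)$. Hence

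$$
T_\sigma(x)\ge\exp\Big\{\frac x{2(1+\sigma)}-2\Big\}\qquad\text{if }x\ge4(1+\sigma).\tag{5.13}
$$

Put $V=\mathbb E[\sum_jn_j/(1+\sigma_j)]$. The sum $\sum_j\min(1,\sigma_j^b)/(1+\sigma_j)$ is bounded, so (5.12) gives

$$
\mathbb E\Big[\sum_i\frac{T_{\sigma_{c_i}}(Z_i)}{1+\sigma_{c_i}}\Big]\le2V+C.\tag{5.14}
$$

By (5.13), $1/(1+\sigma)\le9/(1+x)+T_\sigma(x)/\{7(1+\sigma)\}$ for all $x$ and $\sigma$. Therefore $V\le18W+2V/7+C$, and

$$
V\le26W+C.\tag{5.15}
$$

*Step 3: The fit at small counts.* We claim that, for every $\varepsilon>0$, eventually

$$
\mathbb E\Big[\sum_{x\le2}|N_x-F(x)|\Big]\le\varepsilon W+C.\tag{5.16}
$$

Fix $\eta\in(0,1)$. For $0<\beta\le1\le\Lambda$, let $\chi(x)=(1+x)^{-\beta}(1+x/\Lambda)^{-2}$. We first choose $\beta$ and $\Lambda$ so that, for $X\sim{\rm Po}(\sigma)$ and all $\sigma>0$,

$$
E\Big[\frac{\{\chi(X)-\chi(\sigma)\}^2}{\chi(X)}\Big]\le\frac\eta{1+\sigma}.\tag{5.17}
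$$

Let $\gamma(x)=-(1+x)\chi'(x)/\chi(x)=\beta+2(1+x)/(\Lambda+x)\le3$. Let $R$ be the larger of $(1+X)/(1+\sigma)$ and its reciprocal. The function $\gamma(x)$ is nondecreasing and $\gamma(x)/(1+x)$ is nonincreasing. So $D=|\log\{\chi(X)/\chi(\sigma)\}|$ is at most $\min\{3,R\gamma(\sigma)\}\log R$. The variable in (5.17) is therefore at most

$$
\chi(\sigma)D^2e^D\le\chi(\sigma)\gamma(\sigma)^2R^7\Big(\frac{X-\sigma}{1+\sigma}\Big)^2.
$$

We have $E[R^{14}]\le c_0$, $E[(X-\sigma)^4]\le3(1+\sigma)^2$, and $\chi\gamma^2\le2\beta^2+8\Lambda^{-\beta}$. Thus (5.17) holds if $\beta$ is small and then $\Lambda$ is large.

Note that $(1+x)\chi(x)\le\Lambda$ for all $x\ge0$. Choose $\bar\sigma$ such that $(1+x)\chi(x)\le\eta$ for $x\ge\bar\sigma$. By (5.13), we can choose an integer $M\ge4(1+\bar\sigma)$, independent of $\alpha$, such that $T_\sigma(x)\ge\Lambda/\eta$ for $\sigma<\bar\sigma$ and $x>M$. Then, for all $x$ and $\sigma$,

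$$
\chi(\sigma)1(x>M)\le\eta\,\{1+T_\sigma(x)\}/(1+\sigma).\tag{5.18}
$$

Now let $Q=\sum_{x\le M}\chi(x)F(x)\{\phi(x)-1\}^2=Q_1+Q_2$, where

$$
Q_1=\sum_{x\le M}\chi(x)N_x\{\phi(x)-1\},\qquad Q_2=\sum_{x\le M}\chi(x)F(x)\{1-\phi(x)\}.
$$

We first bound $Q_1$. By (5.11) with $\sigma=1$, the values $E_*[\phi(x)]$, $x\le M$, are bounded by a constant depending only on $M$. As $\alpha\to\infty$, $f_\sigma(x)-{\rm Po}(x\mid\sigma)\to0$ uniformly in $\sigma>0$ and $x\le M$. Hence (5.11) implies that eventually

$$
\sum_{x\le M}E_*[\phi(x)]\,{\rm Po}(x\mid\mu)\le1+\eta/\Lambda\qquad\text{for all }\mu\ge0.
$$

Here values of $\mu$ near $0$ are covered by continuity and the bound on $E_*[\phi(x)]$.

The function $\chi$ is completely monotone, so it is a mixture of the functions $x\mapsto v^x$, $0<v\le1$. Moreover, $v^x{\rm Po}(x\mid\mu)=e^{-(1-v)\mu}{\rm Po}(x\mid v\mu)$. With $\bar N_x=\sum_i{\rm Po}(x\mid\mu_i)$, it follows that

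$$
\sum_{x\le M}\chi(x)\bar N_x\{E_*[\phi(x)]-1\}\le\frac\eta\Lambda\sum_x\chi(x)\bar N_x+\sum_{x>M}\chi(x)\bar N_x\le4\eta W.
$$

The total variation distance between the law of $Z_i$ and ${\rm Po}(\mu_i)$ is at most $q_i$ (Barbour and Hall (1984)), so that $|E[N_x]-\bar N_x|\le1$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so that

$$
{\rm Var}(\#\{i\mid Z_i\le x\})\le\sum_iP(Z_i\le x)\le2(1+x)W.
$$

Hence $\sum_{x\le M}E|N_x-\bar N_x|\le C(1+\sqrt W)$, and

$$
\mathbb E[Q_1]\le5\eta W+C.\tag{5.19}
$$

Next we bound $Q_2$. Let $e(\sigma)=\sum_{x\le M}f_\sigma(x)\{\chi(x)-\chi(\sigma)\}^2/\chi(x)$. Expand $F$, write $\chi(x)=\{\chi(x)-\chi(\sigma_j)\}+\chi(\sigma_j)$, and apply the inequality of arithmetic and geometric means. This gives

$$
Q_2\le\frac Q2+\frac12\sum_j\omega_j\sigma_j^be(\sigma_j)+\sum_j\chi(\sigma_j)\,\omega_j\sigma_j^b\sum_{x\le M}f_{\sigma_j}(x)\{1-\phi(x)\}.\tag{5.20}
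$$

Uniformly in $\alpha\ge3$, we have $e(\sigma)\le C_M(1+\sigma)^{-2}$, where $C_M$ depends only on $M$ and $\chi$. Using this for large $\sigma$ and (5.17) for bounded $\sigma$, we find that eventually $\sigma^be(\sigma)\le2\eta/(1+\sigma)$ for all $\sigma$. Also, $\sum_j\sigma_j^be(\sigma_j)\le C$. Therefore the second term in (5.20) has expectation at most $\eta V+C$.

The $E_*$-expectation of the last term in (5.20) is at most

$$
\sum_j\chi(\sigma_j)\big\{\sigma_j^b+(\sigma_j^b-1)E_*[n_j]+E_*[\#\{i\mid c_i=j,\ Z_i>M\}]\big\}.
$$

Here $\sum_j\chi(\sigma_j)\sigma_j^b\le C$, and eventually $\chi(\sigma)(\sigma^b-1)\le\eta/(1+\sigma)$ for all $\sigma$. By (5.18) and (5.14), the expectation of the last term is thus at most $4\eta V+C$. Combining these bounds with (5.15) and (5.19) yields $\mathbb E[Q]\le c_0\eta W+C$.

Finally, $\chi(x)\ge1/27$ for $x\le2$, and $F(x)\le2N_x+\{N_x-F(x)\}^2/F(x)$. Hence, for $0<\epsilon\le1$ and $x\le2$,

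$$
|N_x-F(x)|\le2\epsilon N_x+c_0Q/\epsilon.
$$

Since $E[N_0+N_1+N_2]\le6W$, taking $\epsilon=\sqrt\eta$ proves (5.16).

*Step 4: The bound for $\mathcal J$.* We have

$$
\mathcal J=\mathbb E\Big[\sum_j\sum_{i:\,c_i=j}\frac{\mathcal A_{d_*}f_{\sigma_j}(Z_i)}{f_{\sigma_j}(Z_i)}\Big],\qquad
\frac{\mathcal A_df_\sigma(x)}{f_\sigma(x)}=(x+\alpha)\vartheta+\frac{x\,d(x-1)}{(x+\alpha-1)\vartheta}-d(x)-x.
$$

The sum over $j$ converges absolutely in expectation. Fix a new $\eta\in(0,1)$, and put $\sigma_*=\eta/8$, $\underline\sigma=\eta\sigma_*/18$, and $\gamma_*=(1+\eta)d_*(0)/\sigma_*$. These numbers do not depend on $\alpha$.

Suppose first that $\sigma<\underline\sigma$. We show that

$$
\frac{\mathcal A_{d_*}f_\sigma(x)}{f_\sigma(x)}\le\eta+\gamma_*\Big\{\frac{f_{\sigma_*}(x)}{f_\sigma(x)}-1\Big\}.\tag{5.21}
$$

With $\vartheta_*=\sigma_*/(\alpha+\sigma_*)$, the ratio on the right is at least $(1-\sigma_*)(\vartheta_*/\vartheta)^x$. At $x=0$, the left side is at most $\sigma-d_*(0)$ and the right side is at least $\eta/2-d_*(0)$. For $x\ge1$, the left side is at most $x\,d_*(x-1)/(\alpha\vartheta)$ and the right side is at least

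$$
\Big(1+\frac\eta2\Big)\frac{d_*(0)}{\alpha\vartheta}\Big(\frac{\vartheta_*}\vartheta\Big)^{x-1}-\gamma_*\ge\frac{d_*(0)}{\alpha\vartheta}\,9^{x-1}.
$$

Since $d_*(0)9^{x-1}\ge x\,d_*(x-1)$, this proves (5.21). By (5.12), the indices with $\sigma_j<\underline\sigma$ contribute to $\mathcal J$ at most

$$
2\{\eta+\gamma_*(e^{\alpha w}-1)\}V+C,
$$

which is eventually at most $4\eta V+C$.

Suppose next that $\sigma\ge\underline\sigma$, and let $\mathcal A$ be the operator $\mathcal A_d$ with $d(x)=x+3/4$. Let

$$
g_\sigma=\int_0^1f_{v\sigma}\,(\alpha-1)v^{\alpha-2}dv.
$$

This is the negative binomial mass function with shape $\alpha-1$ and the same $\vartheta$. Thus $g_\sigma(x)/f_\sigma(x)=(\alpha-1)/\{(x+\alpha-1)(1-\vartheta)\}$. With $y$ as in (5.10), direct calculation gives

$$
\frac{\mathcal Af_\sigma(x)}{f_\sigma(x)}=\frac\alpha\sigma\Big[y-\alpha+\Big(\alpha-\frac34\Big)\Big\{\frac{g_\sigma(x)}{f_\sigma(x)}-1\Big\}\Big].
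$$

Moreover, (5.10) with $v=\sqrt w$ gives

$$
y-\alpha\le\frac{f_{\sigma e^{\sqrt w}}(x)/f_\sigma(x)-1}{1-e^{-\sqrt w}}+\alpha\sqrt w.
$$

Applying (5.12) to both ratios, we obtain

$$
E_*\Big[\sum_{i:\,c_i=j}\frac{\mathcal Af_{\sigma_j}(Z_i)}{f_{\sigma_j}(Z_i)}\Big]\le\frac{\epsilon_*E_*[n_j]+C}{\sigma_j},
$$

where

$$
\epsilon_*=\alpha\Big\{\frac{e^{\alpha w}-1}{1-e^{-\sqrt w}}+\alpha\sqrt w+\alpha\Big(\frac{(\alpha-1)e^{\alpha w}}{\alpha-1-b}-1\Big)\Big\}.
$$

For fixed $\alpha$, $\epsilon_*\to0$ as $b,w\to0$. The sum over the indices with $\sigma_j\ge\underline\sigma$ has expectation at most $2\epsilon_*V/\underline\sigma+C$, which is eventually at most $\eta V+C$.

It remains to account for $\mathcal A_{d_*}-\mathcal A$ at these indices. Let $F_+$ be the part of $F$ with $\sigma_j\ge\underline\sigma$. The remaining contribution is

$$
\mathbb E\Big[\sum_{x=0}^1\{d_*(x)-x-3/4\}F_+(x)\{\phi(x+1)-\phi(x)\}\Big].
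$$

For $x\le1$, we have $F_+(x)\le F(x)$ and $F_+(x)\le(4/\underline\sigma)F(x+1)$. So this contribution is at most

$$
\frac{c_0}{\underline\sigma}\,\mathbb E\Big[\sum_{x\le2}|N_x-F(x)|\Big].
$$

By (5.16), applied with $\varepsilon$ a small multiple of $\eta\underline\sigma$, it is eventually at most $\eta W+C$.

By (5.15), we conclude that eventually $\mathcal J\le131\eta W+C$. Take $\eta<\min\{1,c_*/131\}$, and fix $\alpha$, $b$, and $w$ accordingly. The theorem follows from (5.8). $\square$

**Proof of Corollary 3.1.** The lower bound and the case $m=1$ follow from Theorems 2.1 and 2.2. For $m=1$, the prior with $a=a_1$ gives the upper bound for all $\rho$, by (2.2). In model (M), the upper bound follows by summing Theorem 3.1 over $n$.

In model (NM) with $m\ge2$, the total count is negative binomial with parameter $p_\cdot$. Given the total, the counts are multinomial with probabilities $q=p/p_\cdot$. For the prior described in Section 3, the risk is therefore the sum of the risk for the totals and

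$$
E\Big[\sum_{n=X_\cdot}^{X_\cdot+Y_\cdot-1}\Delta_n(q)\Big]\le\Big(\frac m2+C_0\Big)E[\psi(X_\cdot+Y_\cdot+1)-\psi(X_\cdot+1)].
$$

If $Z_\cdot$ is negative binomial with size $t$, then

$$
E[\psi(Z_\cdot+1)]-\psi(1)=\int_0^1\frac{1-E[v^{Z_\cdot}]}{1-v}\,dv=\int_0^{-\log p_0}\frac{1-e^{-tv}}{1-e^{-v}}\,dv.
$$

Hence $E[\psi(X_\cdot+Y_\cdot+1)-\psi(X_\cdot+1)]\le\psi(r+s)-\psi(r)$. By (5.7) and Lemma 5.2, the risk for the totals is at most $\{\sup_\mu\mathcal R_{1/2}(\mu)+o(1)\}\log(1+s/r)$. Thus $K_\rho(\pi)\le m/2+C_0+\sup_\mu\mathcal R_{1/2}(\mu)$ for all $\rho\ge1$. $\square$
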